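\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Iset}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pfpart}[1]{\par\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}

\title{Reaching Global Minima in Supervised Sparse Coding\\ with a Nearly Optimal Number of Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supervised sparse coding learns a representation for policy evaluation by minimizing a nonconvex objective. Le, Kumaraswamy and White stated that its full-rank local minima are global whenever an induced regularizer is convex. In this work, we determine how many atoms a global guarantee requires, up to a doubly logarithmic factor. Consider $n$ samples in $\RR^d$, a squared $\ell_1$ penalty on the coefficients of each atom, and $r=\min(n,d+1)$. We prove that with $O(nr\log\log r/\log r)$ atoms, every local minimum without repeated atoms is global, and a non-increasing path leads from every point to a global minimum. No rank or convexity assumption is needed. The previous guarantee for such paths required more than $n(d+1)$ atoms. Conversely, we construct full-rank spurious local minima for every number of atoms between $n$ and $cnr/\log r$, although the induced regularizer is convex throughout this range.
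\end{abstract}

\section{Introduction}

A linear estimate of a value function can only be as good as its features. Sparse coding offers a way to learn these features from data, by expressing each observation through a few atoms of a dictionary. \citet{le2017} proposed SCoPE, an objective that fits the dictionary, the codes and the value weights together. This objective is nonconvex and is minimized by local search, so it matters whether local search can be caught away from the optimum.

Guarantees for sparse coding come in several forms. These include recovery of a planted dictionary from a good initialization \citep{arora2015}; local and global analyses of complete dictionaries \citep{gribonval2010,sun2017,wang2020}; and convex reformulations for large dictionaries \citep{bach2008,zhang2011}. For nonnegative codes, \citet{dorrell2026} gives a convex reformulation with $n(n+1)/2$ atoms, where $n$ is the number of samples. Closest to our setting, \citet{haeffele2015,haeffele2020} treat arbitrary data and regularizers that are sums over atoms. They show that a local minimum with a zero atom is global. They also show that a non-increasing path to a global minimum always exists when the number of atoms exceeds the number of entries of the factorized matrix, which here is $n(d+1)$. Theorem 1 of \citet{le2017}, building on \citet{lewhite2017}, asserts in addition that all full-rank local minima are global if an induced regularizer is convex.

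With a penalty that is a sum over atoms, that convexity already holds with $n$ atoms. This suggests that $n$ atoms might be enough for local search, and leaves a factor of $d+1$ between the suggestion and the guarantee for paths.

In this work, we show that neither count has the right order. With $r=\min(n,d+1)$ large, the number of atoms $k^*$ from which on local search cannot be trapped, for any data, satisfies
\begin{equation}\label{eq:main}
c\,\frac{nr}{\log r}\;\le\;k^*\;\le\;C\,\frac{nr\log\log r}{\log r}
\end{equation}
for absolute constants $c,C>0$. We first explain why the $\ell_1$ norm has to be squared per atom: when it is squared per sample, as displayed by \citet{le2017}, one half of their theorem is vacuous and the other is false. We then prove the upper bound, together with the explicit bound $\lceil n(r+1)/3\rceil$ for small dimensions. Both apply to all points without a direction of negative curvature, once repeated atoms are merged. Finally, we prove the lower bound with full-rank examples, which show that convexity of the induced regularizer is not sufficient.

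\section{Background}

In policy evaluation, a fixed policy generates observations $x_0,\dots,x_t\in\RR^d$ and a reward on each transition. Throughout,
\[
t,d\ge1,\qquad n=t+1,\qquad r=\min(n,d+1).
\]
The observations are the rows of $X\in\RR^{n\times d}$. SCoPE learns codes $\Phi\in\RR^{n\times k}$, a dictionary $B\in\RR^{k\times d}$ and value weights $w\in\RR^k$ by minimizing
\begin{equation}\label{eq:scope}
\tfrac1t\|A\Phi w-y\|^2+\tfrac1t\|\Phi B-X\|^2+\beta_B\|B\|^2+\beta_w\|w\|^2+\tfrac{\beta_\phi}{t}R(\Phi),
\end{equation}
where $\beta_B,\beta_w,\beta_\phi>0$ and unmarked norms are Euclidean or Frobenius. The matrix $A\in\RR^{t\times n}$ acts by $(Az)_i=z_i-\bar\gamma z_{i+1}$. For the Bellman error, $y$ holds the rewards and $\bar\gamma\ge0$ is the discount. For the mean-squared return error, $y$ holds the sampled returns and $\bar\gamma=0$. In either case, every $y\in\RR^t$ arises from some rewards.

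The penalty $R$ is a sum of squared $\ell_1$ norms. After multiplying $\Phi,B,w,X,y$ by positive constants, we write $U$ for the rescaled codes and keep the other names. With $D=[B\ w]$, the objective becomes
\begin{equation}\label{eq:scaled}
L(UD)+\tfrac12\|D\|^2+\tfrac12R(U),\qquad L([Z\ z])=\mu\|Z-X\|^2+\nu\|Az-y\|^2,
\end{equation}
for some $\mu,\nu>0$. The loss $L$ is convex. \emph{Atom} $j$ is the pair $(u_j,d_j)$ formed by column $j$ of $U$ and row $j$ of $D$, both written as column vectors. Its \emph{support} is $C_j=\{i:u_{ij}\ne0\}$, and sample $i$ \emph{uses} the atom if $i\in C_j$.

Assumption 1 of \citet{le2017} is that the induced regularizer
\[
\Omega_k(Z)=\min_{UD=Z}\ \tfrac12\|D\|^2+\tfrac12R(U)
\]
is convex, for the given $k\ge d$. Their theorem makes two statements: under this assumption full-rank local minima are global, and local minima with a zero atom are global.

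We need three more terms. A point $\theta$ is a \emph{second-order point} of a function $f$ if
\[
\liminf_{\epsilon\downarrow0}\ \epsilon^{-2}\big(f(\theta+\epsilon\xi)-f(\theta)\big)\ge0\qquad\text{for every direction }\xi .
\]
Every local minimum is such a point. A pair $(U,D)$ is \emph{reduced} if no two nonzero rows of $D$ are parallel. A \emph{trap} is a local minimum from which no continuous path with non-increasing objective reaches a global minimum; compare the spurious valleys of \citet{venturi2019}.

\section{Sparse Coding with a Squared Penalty}

In this section, we settle the choice of $R$ and record the first-order conditions. There are two candidates:
\[
R_{\rm sample}(U)=\sum_i\|U_{i:}\|_1^2,\qquad R_{\rm atom}(U)=\sum_j\|u_j\|_1^2 .
\]
\citet{le2017} display the first. The results on which their proof rests \citep{haeffele2015,lewhite2017} concern sums over atoms, such as the second. The distinction cannot be ignored.

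\begin{proposition}[Squaring per sample]\label{prop:sample}
For $R=R_{\rm sample}$,
\begin{enumerate}
\item $\Omega_k$ is not convex for any $k$; and
\item if $d,k\ge2$, there are data for which a local minimum with a zero atom is not global.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{For the first statement}, note that $\Omega_k$ is positively homogeneous, and is at most the nuclear norm $\|\cdot\|_*$ on matrices of rank one. If it were convex, the singular value decomposition would give $\Omega_k\le\|\cdot\|_*$ everywhere. An optimal factorization of any $Z$ would then have equality throughout
\[
\|Z\|_*\le\tfrac12\|D\|^2+\tfrac12\|U\|^2\le\tfrac12\|D\|^2+\tfrac12R_{\rm sample}(U).
\]
The first equality gives $U^\top U=DD^\top$, by differentiating along $(UT,T^{-1}D)$ at $T=I$. The second says that each row of $U$ has at most one nonzero entry. Thus $DD^\top$ is diagonal, and each row of $Z$ is a multiple of a row of $D$. Any two rows of $Z$ would be parallel or orthogonal, which fails for some $Z$.

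\medskip\noindent
\textbf{For the second statement}, take orthonormal $p,q\in\RR^n$ such that $p$ has no zero entry. Let $y=0$ and $X=\rho(2pe_1^\top+qe_2^\top)$, with $\rho$ large. With one atom, $R_{\rm sample}(u_1)=\|u_1\|^2$, and the optimum is $(u_1,d_1)=(\alpha p,\alpha e_1)$ with $\alpha^2=2\rho-1/(2\mu)$. Append $k-1$ zero atoms.

At a nearby point, let $(V,H)$ denote these extra atoms. They raise the penalty by at least $\sum_i|u_{i1}|\|V_{i:}\|_1$, which is at least a fixed positive multiple of $\|V\|$. They change the loss by $O(\|V\|\|H\|)$. The objective is therefore at least the one-atom optimum, so the padded point is a local minimum. Its value is at least $\mu\rho^2$, whereas two atoms fit $X$ exactly at cost $O(\rho)$.
\end{proof}

From here on we use $R_{\rm atom}$, so the objective is
\begin{equation}\label{eq:f}
f(U,D)=L(UD)+\tfrac12\sum_{j=1}^k\big(\|u_j\|_1^2+\|d_j\|^2\big).
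\end{equation}
For $Z=UD$, the regularizer is at least $\sum_j\|u_j\|_1\|d_j\|\ge\sum_i\|Z_{i:}\|$, and one atom per sample attains this bound. Hence
\begin{equation}\label{eq:omega}
\Omega_k(Z)\ge\sum_i\|Z_{i:}\|,\qquad\text{with equality if }k\ge n
\end{equation}
\citep{bach2008,zhang2011}. In particular, $\Omega_k$ is convex for $k\ge n$.

At a given point, let $G=-\nabla L(UD)$, with rows $g_i$. The next lemma specializes known optimality conditions \citep{bach2008,haeffele2015}; see also \citet{dorrell2026}.

\begin{lemma}\label{lem:first}
At a second-order point of $f$,
\begin{equation}\label{eq:first}
d_j=G^\top u_j,\qquad |g_i^\top d_j|\le\|u_j\|_1,\qquad g_i^\top d_j=\sgn(u_{ij})\|u_j\|_1\ \text{ for }i\in C_j,
\end{equation}
and $\|d_j\|=\|u_j\|_1$. The point is a global minimum if it has a zero atom, or if $\|g_i\|\le1$ for all $i$. When $k\ge n$, the latter condition is also necessary.
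\end{lemma}

\begin{proof}
Equation \eqref{eq:first} expresses that the directional derivatives are nonnegative. It gives $\|d_j\|^2=u_j^\top Gd_j=\|u_j\|_1^2$, and so $f(U,D)=L(Z)+\langle G,Z\rangle$ for $Z=UD$. If all $\|g_i\|\le1$, then \eqref{eq:omega} and convexity of $L$ give, for any $Z'=U'D'$,
\[
f(U',D')\ge L(Z')+\langle G,Z'\rangle\ge L(Z)+\langle G,Z\rangle .
\]
If some $\|g_i\|>1$, replacing a zero atom by $\epsilon(e_i,g_i/\|g_i\|)$ changes $f$ by
\begin{equation}\label{eq:escape}
-\epsilon^2(\|g_i\|-1)+O(\epsilon^4),
\end{equation}
so the point has no zero atom. Finally, if $k\ge n$ and the point is global, then $Z$ minimizes $L(Z)+\sum_i\|Z_{i:}\|$ by \eqref{eq:omega}. This requires $\|g_i\|\le1$ for all $i$.
\end{proof}

\section{Landscape for Sparse Coding}

We now prove the two bounds in \eqref{eq:main}. Formally, $k^*$ is the least integer such that \eqref{eq:f} has no trap for any $k\ge k^*$ and any data.

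\subsection{Reduced Local Minima Are Global Minima}

Define, with $s$ ranging over the integers,
\begin{equation}\label{eq:K}
K(n,r)=n\cdot\min\Big\{\frac{r+1}{3},\ \min_{s\ge2}\Big(5+\frac{3r}{s}+16s^{s+3}\Big)\Big\}.
\end{equation}
For large $r$, the choice $s=\lfloor\log r/(2\log\log r)\rfloor$ has $s^s\le\sqrt r$. Therefore $K(n,r)=O(nr\log\log r/\log r)$.

\begin{theorem}[Landscape with enough atoms]\label{thm:upper}
For the objective in equation \eqref{eq:f}, with any data and any $k\ge K(n,r)$,
\begin{enumerate}
\item every reduced second-order point, and so every reduced local minimum, is a global minimum;
\item every non-global second-order point has two parallel atoms, and merging them along a path with constant $UD$ and $f$ gives a point with a direction of negative curvature; and
\item from every point, a continuous path on which $f$ does not increase leads to a global minimum.
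\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{For the first statement}, we fix a reduced second-order point that is not global and show that $k<K(n,r)$. The idea is that, among too many atoms, many can borrow coefficients from other atoms at little cost. A suitable combination of these moves preserves $UD$ to first order and lowers $f$.

By Lemma \ref{lem:first}, no atom is zero and $\Iset=\{i:\|g_i\|>1\}$ is nonempty. Put
\[
c_j=\|u_j\|_1=\|d_j\|,\qquad a_j=d_j/c_j,\qquad P_j=I-a_ja_j^\top .
\]
For $i\in C_j$, equation \eqref{eq:first} gives
\begin{equation}\label{eq:tangent}
g_i^\top a_j=\sgn(u_{ij}),\qquad\|P_jg_i\|^2=\|g_i\|^2-1 .
\end{equation}
A sample $i\notin\Iset$ can thus use atom $j$ only if $g_i=\pm a_j$. Since the point is reduced, such a sample uses at most one atom. For $J=\{j:C_j\subseteq\Iset\}$ we obtain
\begin{equation}\label{eq:count}
k\le n-|\Iset|+|J| .
\end{equation}
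Note also that $D=U^\top G$ has rank at most $r$.

\pfpart{Part 1:} A second-order inequality.
Call a direction $(V,H)$ \emph{admissible} if each column $v_j$ of $V$ is supported in $C_j$. Write $h_j$ for the rows of $H$. Along such a direction $f$ is locally smooth, with first derivative zero and second derivative $Q(V,H)+\nabla^2L[\Delta,\Delta]$. Here $\Delta=VD+UH$ and
\begin{equation}\label{eq:Q}
Q(V,H)=\sum_j\Big(\|h_j\|^2+(\sgn(u_j)^\top v_j)^2-2v_j^\top Gh_j\Big).
\end{equation}
Let $b_j=G^\top v_j$. By \eqref{eq:tangent}, $\sgn(u_j)^\top v_j=a_j^\top b_j$, so
\[
Q(V,H)=\sum_j\big(\|h_j-b_j\|^2-\|P_jb_j\|^2\big).
\]
Adding $\sigma_j(u_j,-d_j)$ to $(v_j,h_j)$ leaves $\Delta$ and $P_jb_j$ unchanged, and subtracts $2\sigma_jd_j$ from $h_j-b_j$. Choose $\sigma_j$ to remove the component of $h_j-b_j$ along $a_j$. With $\Lambda$ the largest eigenvalue of $\nabla^2L$, we find that every admissible direction satisfies
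\begin{equation}\label{eq:second}
\sum_j\|P_jb_j\|^2\le\sum_j\|P_j(h_j-b_j)\|^2+\Lambda\|VD+UH\|^2 .
\end{equation}

\pfpart{Part 2:} A sample $i\in\Iset$ uses at most $r$ atoms.
Suppose that $\sum_j\alpha_jd_j=0$, where $\alpha$ is supported on the atoms used by $i$. Take $V=\lambda e_i\alpha^\top$, so that $VD=0$ and $b_j=\lambda\alpha_jg_i$. For every $H$ and every $\lambda\in\RR$, inequality \eqref{eq:second} reads
\[
2\lambda\sum_j\alpha_jh_j^\top P_jg_i\le\sum_j\|P_jh_j\|^2+\Lambda\|UH\|^2 .
\]
The sum on the left must vanish for all $H$, so $\alpha_jP_jg_i=0$ for all $j$. By \eqref{eq:tangent}, $\alpha=0$. The vectors $d_j$ used by $i$ are therefore linearly independent, and
\begin{equation}\label{eq:support}
\sum_{j\in J}|C_j|\le r|\Iset| .
\end{equation}

\pfpart{Part 3:} The bound $k<n(r+1)/3$.
For every atom, $\sum_iu_{ij}P_jg_i=P_jd_j=0$. By \eqref{eq:tangent}, each $j\in J$ therefore has $|C_j|\ge2$. Let $J_2$ consist of those with $|C_j|=2$. If $C_j=\{i,i'\}$, the same identity gives
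\[
u_{ij}^2(\|g_i\|^2-1)=u_{i'j}^2(\|g_{i'}\|^2-1).
\]
Put $\bar v_j=u_{ij}e_i-u_{i'j}e_{i'}$. Then $P_jG^\top\bar v_j=2u_{ij}P_jg_i\ne0$, and
\[
\bar v_ju_j^\top+u_j\bar v_j^\top=2u_{ij}^2e_ie_i^\top-2u_{i'j}^2e_{i'}e_{i'}^\top .
\]
This is a diagonal matrix $E$, supported on $\Iset$, with $\sum_i(\|g_i\|^2-1)E_{ii}=0$. Such matrices form a space of dimension $|\Iset|-1$.

If $|J_2|\ge|\Iset|$, there is thus a nonzero $V$, with columns $\tau_j\bar v_j$ for $j\in J_2$ and zero otherwise, such that $VU^\top+UV^\top=0$. With $H=V^\top G$, the right side of \eqref{eq:second} is zero and the left side is positive. Hence $|J_2|<|\Iset|$. Now \eqref{eq:support} gives $3|J|\le r|\Iset|+|J_2|<(r+1)|\Iset|$. Since $r\ge2$, equation \eqref{eq:count} yields $k<n(r+1)/3$.

\pfpart{Part 4:} Few atoms have small support.
Fix $s\ge2$, and let $J_{\le s}=\{j\in J:|C_j|\le s\}$. Order these atoms by decreasing $c_j$, breaking ties arbitrarily. Give each an \emph{anchor}, a sample $i$ that maximizes $|u_{ij}|$. For a set $S$ of samples and $j,l\in J_{\le s}$, call $l$ a \emph{partner} of $j$ if
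\[
l\text{ precedes }j,\qquad l\text{ and }j\text{ have the same anchor},\qquad C_l\subseteq S\cup C_j .
\]
Let $F(S)$ be the set of atoms with at least $16s^3$ partners.

\pfpart{Part 4.1} For a random $S$, few atoms lie outside $F(S)$.
This step is in the spirit of the sampling arguments for locally decodable codes \citep{katz2000} and sunflowers \citep{alweiss2021}. Include each sample in $S$ independently with probability $1/s$. Among the atoms that have a given anchor and have support inside $S$, all but the first $16s^3$ belong to $F(S)$. Hence
\[
\sum_{j\in J_{\le s}}\Pr[\,j\notin F(S),\ C_j\subseteq S\,]\le16s^3n .
\]
The event $j\notin F(S)$ depends only on $S\setminus C_j$. It is independent of the event $C_j\subseteq S$, which has probability at least $s^{-s}$. Therefore
\begin{equation}\label{eq:stuck}
\mathbb{E}\,|J_{\le s}\setminus F(S)|\le16s^{s+3}n .
\end{equation}

\pfpart{Part 4.2} Each atom in $F(S)$ has a cheap move.
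Fix $S$ and $j\in F(S)$. We construct a vector $\bar v_j$ supported in $C_j$, and a matrix $H^{(j)}$ with rows $h^{(j)}_l$, such that
\begin{equation}\label{eq:move}
\|P_jG^\top\bar v_j\|=1,\qquad\sum_l\|P_lh^{(j)}_l\|^2\le\tfrac14,\qquad\bar v_jd_j^\top+UH^{(j)}=\zeta_jd_j^\top,
\end{equation}
where $\zeta_j$ is supported in $S$.

Select $16s^3$ partners of $j$. For each selected $l$, let $z_l$ agree with $u_l$ on $C_j$ and vanish elsewhere, and let $q_l=P_jG^\top z_l$. Because $C_j$ contains the anchor of $l$, we have $\|z_l\|_1\ge c_l/s\ge c_j/s$. By \eqref{eq:tangent},
\[
a_l^\top G^\top z_l=\|z_l\|_1,\qquad|a_j^\top G^\top z_l|\le\|z_l\|_1 .
\]
Let $\chi=a_j^\top a_l$. The point is reduced, so $|\chi|<1$, and
\[
q_l^\top P_ja_l=(a_l-\chi a_j)^\top G^\top z_l\ge(1-|\chi|)\|z_l\|_1\ge\frac{(1-\chi^2)c_j}{2s}.
\]
Since $\|P_ja_l\|=\sqrt{1-\chi^2}$ and $\|P_ld_j\|=c_j\sqrt{1-\chi^2}$, the Cauchy--Schwarz inequality gives
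\begin{equation}\label{eq:gain}
0<\|P_ld_j\|\le2s\|q_l\| .
\end{equation}
The unit vectors $q_l/\|q_l\|$ lie in the span of $\{P_jg_i:i\in C_j\}$. The matrix with these columns has rank at most $s$ and squared Frobenius norm $16s^3$, so its largest singular value is at least $4s$. There are therefore coefficients $\alpha_l$ with
\[
\Big\|\sum_l\alpha_l\frac{q_l}{\|q_l\|}\Big\|=1,\qquad\sum_l\alpha_l^2\le\frac1{16s^2}.
\]
Set $\bar v_j=\sum_l\alpha_lz_l/\|q_l\|$. Set $h^{(j)}_l=-\alpha_ld_j/\|q_l\|$ for the selected partners, and let the other rows be zero. The first condition in \eqref{eq:move} is immediate, and the second follows from \eqref{eq:gain}. The third holds with $\zeta_j=\sum_l\alpha_l(z_l-u_l)/\|q_l\|$, because $C_l\setminus C_j\subseteq S$.

\pfpart{Part 4.3} There cannot be many cheap moves.
Write $F=F(S)$. Let $\Pi\in\RR^{k\times k}$ be the orthogonal projection onto the row space of $U$, so that $U\Pi=U$ and $\sum_j\Pi_{jj}\le n$. For $\tau\in\RR^F$, define
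\[
V=\sum_{j\in F}\tau_j\bar v_je_j^\top,\qquad Y=\sum_{j\in F}\tau_je_j(P_jG^\top\bar v_j)^\top,\qquad H=\sum_{j\in F}\tau_jH^{(j)}+(I-\Pi)Y .
\]
Then $VD+UH=\sum_j\tau_j\zeta_jd_j^\top$. This matrix vanishes outside the rows in $S$, and its rows lie in the row space of $D$. It is thus zero for all $\tau$ in a subspace $\mathcal T$ of dimension at least $|F|-r|S|$.

Let $T\tau$ be the matrix obtained from $\sum_j\tau_jH^{(j)}-\Pi Y$ by applying $P_l$ to row $l$, for every $l$. The map $T$ is linear. Row $l$ of $Y$ is $P_lb_l$, so row $l$ of $T\tau$ is $P_l(h_l-b_l)$. Inequality \eqref{eq:second} now says that $\|\tau\|\le\|T\tau\|$ on $\mathcal T$. On the other hand, \eqref{eq:move} gives $\|Te_j\|^2\le2(\frac14+\Pi_{jj})$. Consequently
\[
|F|-r|S|\le\operatorname{tr}(T^\top T)\le\tfrac12|F|+2n,
\]
and so $|F(S)|\le2r|S|+4n$ for every $S$.

\pfpart{Part 4.4} Taking expectations and adding \eqref{eq:stuck} gives
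\[
|J_{\le s}|\le n\big(2r/s+4+16s^{s+3}\big).
\]
By \eqref{eq:support}, $J$ contains at most $nr/s$ other atoms. Equation \eqref{eq:count} then gives $k<n(5+3r/s+16s^{s+3})$. Together with Part 3, this proves $k<K(n,r)$.

\medskip\noindent
\textbf{For the second statement}, consider any second-order point with two nonzero parallel atoms $j\ne l$. Define $c_j,c_l,a_j,a_l$ as above, so that $a_l=\sigma a_j$ with $\sigma=\pm1$. For $\lambda\in[0,1]$, let
\[
z_j=c_ju_j+\lambda\sigma c_lu_l,\qquad z_l=(1-\lambda)c_lu_l .
\]
Replace atom $j$ by $(z_j/\|z_j\|_1^{1/2},\ \|z_j\|_1^{1/2}a_j)$, and atom $l$ likewise, reading it as zero when $z_l=0$. This path is continuous, starts at the given point and preserves $UD$. The two atoms contribute $\|z_j\|_1+\|z_l\|_1$ to the regularizer. This sum is constant, because $u_j$ and $\sigma u_l$ have the same signs on their common support by \eqref{eq:first}. At the end of the path, atom $l$ is zero.

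A non-global second-order point has such a pair of atoms by the first statement, and has some $\|g_i\|>1$ by Lemma \ref{lem:first}. Merging preserves $G$, so \eqref{eq:escape} supplies the direction of negative curvature.

\medskip\noindent
\textbf{For the third statement}, we use the following triangulation theorem \citep{shiota1989}. For a continuous semialgebraic function on a compact semialgebraic set, there is a homeomorphism from a finite simplicial complex onto the set under which the function is affine on each simplex. Given a starting point $\theta_0$, apply this to $f$ on $\{f\le f(\theta_0)+1\}$, which is compact because $f$ is coercive.

Call a point reachable if a non-increasing path leads to it from $\theta_0$. From any point, a segment descends to a lowest vertex of any simplex that contains the point. Hence $f$ attains a least value $\underline f$ on the reachable set. If a reachable point has value $\underline f$, then $f\ge\underline f$ on all simplices containing it, so it is a local minimum. Among these points, choose one with the most zero atoms. It is reduced, since merging would otherwise produce another zero atom. By the first statement, it is global.
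\end{proof}

The first term in \eqref{eq:K} is the relevant one in low dimensions. For Mountain Car and Puddle World, where $d=2$, it requires $k\ge4n/3$, compared with $k>3n$ from \citet{haeffele2015}. For Acrobot, where $d=4$, it requires $k\ge2n$ instead of $k>5n$. For $d=1$, it requires only $k\ge n$.

\subsection{Fewer Atoms Leave Full-Rank Traps}

We next show that Theorem \ref{thm:upper} can be improved by at most a factor of order $\log\log r$. All examples have $k\ge n$, so their induced regularizer is convex.

\begin{theorem}[Landscape with too few atoms]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix any $\bar\gamma\ge0$ and any positive regularization weights, and suppose that
\begin{enumerate}
\item $n\le k\le cnr/\log r$; or
\item $n=k=d+1=28$.
\end{enumerate}
Then, for a nonempty open set of data $(X,y)$, the objective in equation \eqref{eq:f} has a reduced trap with $\rank U=n$ and $\rank D=r$.
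\end{theorem}

In the second case, Assumption 1 holds and both $\Phi$ and $[B\ w]$ are invertible. The first statement of \citet[Theorem 1]{le2017} therefore does not hold for $R_{\rm atom}$.

\begin{proof}
The samples will be the edges of a directed graph, and the atoms will be paths. Conservation of flow will prevent the coefficients along a path from moving relative to each other. In Parts 1 to 3 we leave out the value column, so $G$, $D$ and $H$ have $d$ columns.

Let $U$ be nonnegative with no zero column, let $G$ be any matrix with the same number of rows, and set $D=U^\top G$. Call $(U,G)$ \emph{stable} if
\begin{enumerate}
\item[(S1)] $g_i^\top d_j=\|u_j\|_1$ for $i\in C_j$, and $|g_i^\top d_j|<\|u_j\|_1$ for $i\notin C_j$; and
\item[(S2)] the form $Q$ in \eqref{eq:Q} is positive on all nonzero admissible $(V,H)$ with $VD+UH=0$.
\end{enumerate}
Condition (S1) gives $\|d_j\|=\|u_j\|_1$. It also shows that the line through $d_j$ determines $C_j$, so atoms with distinct supports are not parallel. By compactness of the unit sphere, (S2) survives small changes of $(U,G)$ that keep the supports. Stability survives deleting columns of $U$, and multiplying $G$ on the right by a rotation.

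A \emph{path system} of length $s\ge2$ consists of a directed graph, a set of \emph{inner} vertices, and a nonempty family of simple directed paths or cycles with $s$ edges each, called \emph{members}. We require that
\begin{enumerate}
\item[(P1)] the two ends of each path are not inner, and all other vertices of members are inner;
\item[(P2)] the members through any inner vertex have linearly independent edge indicator vectors; and
\item[(P3)] every edge lies in at least $s$ members.
\end{enumerate}

\pfpart{Part 1:} Path systems give stable pairs.
Take a path system with $n_0\le d$ edges, a unit vector $a\in\RR^d$ and $\delta>0$. We find a stable pair whose supports are the members, such that
\begin{equation}\label{eq:block}
\rank U=\rank G=n_0,\qquad\|g_i\|>1,\qquad\|g_i-a\|<\delta\quad\text{for all }i .
\end{equation}
Start with the edge--member incidence matrix $U$.

\pfpart{Part 1.1} The matrix $U$ has two properties:
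\begin{enumerate}
\item[(a)] if $V$ is admissible and $VU^\top$ has its columns in the column space of $U$, then $v_j=\sigma_ju_j$ for some scalars $\sigma_j$;
\item[(b)] if $\sum_j\sigma_ju_ju_j^\top=0$, then all $\sigma_j$ vanish.
\end{enumerate}
For (a), fix an inner vertex. Let $p$ equal $1$ on the edges entering it, $-1$ on the edges leaving it, and $0$ elsewhere. By (P1), $p^\top U=0$, and so $\sum_j(p^\top v_j)u_j=0$. Only members through the vertex contribute, so (P2) gives $p^\top v_j=0$ for all $j$. Thus $v_j$ takes equal values on consecutive edges of member $j$. For (b), row $i$ of the equation is a linear relation among the members containing edge $i$. They all pass through an inner endpoint of that edge, so (P2) applies.

\pfpart{Part 1.2} For small $\epsilon>0$, put
\[
M=(1-\epsilon)\one\one^\top+\epsilon sI,\qquad G=M^{1/2}O,
\]
where $O\in\RR^{n_0\times d}$ satisfies $OO^\top=I$ and $O^\top\one=\sqrt{n_0}\,a$. Then $G$ has full row rank, $\|g_i\|^2=1+\epsilon(s-1)>1$, and $g_i\to a$ as $\epsilon\to0$. The number $g_i^\top d_j=(Mu_j)_i$ equals $s$ for $i\in C_j$ and $(1-\epsilon)s$ otherwise. This is (S1).

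For (S2), let $(V,H)$ be admissible with $VU^\top G+UH=0$. As $G$ has a right inverse, (a) gives $v_j=\sigma_ju_j$. Substituting in \eqref{eq:Q} gives $Q=\sum_j\|h_j-\sigma_jd_j\|^2$. If $Q=0$, the constraint becomes $2\sum_j\sigma_ju_ju_j^\top G=0$. By (b), $(V,H)=0$.

\pfpart{Part 1.3} It remains to raise the rank of $U$.
By (P3), any $q$ edges meet at least $q$ members. Hall's theorem matches the edges to distinct members containing them. Some $n_0\times n_0$ minor is therefore a nonzero polynomial in the entries on the support. Hence there are matrices $U'$ of rank $n_0$, with the same support, arbitrarily close to $U$.

Consider the linear map that sends a symmetric matrix $M'$ to the entries $(M'u_j)_i$ with $i\in C_j$. Its adjoint sends an admissible $V$ to $\frac12(VU^\top+UV^\top)$, and is injective by (a) and (b). The map is thus surjective, and it keeps a bounded right inverse when $U$ is replaced by a nearby $U'$. So there are symmetric matrices $M'$, tending to $M$ as $U'\to U$, with $(M'u'_j)_i=\|u'_j\|_1$ for $i\in C_j$. For $U'$ close enough to $U$, the pair $(U',(M')^{1/2}O)$ is stable and satisfies \eqref{eq:block}.

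\pfpart{Part 2:} Path systems with many members exist.

\pfpart{Part 2.1} Take the complete tripartite graph with three vertices in each part, and orient it cyclically between the parts. Make all vertices inner, and take the 27 triangles as members. Each of the 27 edges lies in three triangles. Among the triangles through a vertex, each is the only one containing its opposite edge, which gives (P2). This is a path system of length three.

\pfpart{Part 2.2} For every large $N=2^\ell$, there is a path system with at most $16N$ edges and at least $N^2/(300\ell)$ members.

The vertices are the pairs $(b,x)$ with $b\in\{0,\dots,6\}$ and $x\in\{0,1\}^\ell$. Layers $1$ to $5$ are inner. Each inner layer carries the graph of \citet{debruijn1946}, whose $2N$ edges delete the first bit of a word and append a new one. There are also $6N$ \emph{links} $(b,x)\to(b+1,x)$.

Six words $x_0,\dots,x_5$ define a walk of length $s=5\ell+6$. It starts with the link out of $(0,x_0)$. In layer $b\in\{1,\dots,5\}$, it moves from $x_{b-1}$ to $x_b$ by appending the bits of $x_b$, and then takes the link out of $(b,x_b)$. Draw $k_1=\lfloor N^2/(100(\ell+1))\rfloor$ walks, with all words independent and uniform.

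We obtain (P2) by the unique-neighbor argument familiar from expander codes \citep{sipser1996}. Fix an inner vertex in layer $b$. Call a nonempty set of walks through it \emph{tangled} if no link is used by exactly one of them. The support of a linear relation among these walks is tangled, and a tangled set has size $h\ge2$.

A walk visits the vertex with probability at most $(\ell+1)/N$. This event depends only on $x_{b-1}$ and $x_b$, so the other four words remain independent and uniform. If no value occurs exactly once among $h\le N$ uniform words, then at least $h/2$ of them repeat an earlier one. This has probability at most $2^h(h/N)^{h/2}$. The expected number of tangled sets of size $h\le N$ is therefore at most
\[
\binom{k_1}{h}\Big(\frac{\ell+1}{N}\Big)^h16^h\Big(\frac hN\Big)^{2h}\le\Big(\frac{16e\,h}{100N}\Big)^h\le2^{-h}\frac{h^2}{N^2}.
\]
For $h>N$, it is at most $(eN/(100h))^h\le2^{-h}$. Summing over $h$ and over the $5N$ inner vertices, a tangled set exists with probability $O(1/N)$.

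Two windows of length $\ell$ at different positions of a uniform bit string agree with probability $1/N$, even if they overlap. A walk thus repeats a vertex with probability $O(\ell^2/N)$. By Markov's inequality, for large $\ell$ some outcome has no tangled set and at least $k_1/2$ simple walks. Keep only the simple walks. While some edge lies in at least one but fewer than $s$ of them, delete those that contain it. This removes at most $16Ns$ paths. Deleting the unused edges leaves a path system with at least $k_1/2-16Ns\ge N^2/(300\ell)$ members.

\pfpart{Part 3:} There is a stable pair of the required size.
For any unit vector $a$, the \emph{singleton} $U=(1)$, $G=a^\top$ is stable. Indeed, the constraint in (S2) gives $h=-va$, and then $Q=4v^2$.

Combine blocks from Part 1 and singletons, making $U$ block diagonal and stacking the matrices $G$. Use pairwise nonparallel vectors $a$ for the blocks. Each $d_j/\|u_j\|_1$ is a convex combination of the $g_i$ in its block, so the strict inequalities of (S1) hold between blocks when $\delta$ is small. Condition (S2) splits over the blocks. The combined pair is therefore stable, and $U$ has full row rank.

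In the second case of the theorem, use the system of Part 2.1 and one singleton. In the first case, we may assume that $r$ is large, because otherwise the range of $k$ is empty for small $c$. Let $N=2^\ell$ be the largest power of two with $16N\le r-1$. Use $\lfloor n/(16N)\rfloor$ copies of the system of Part 2.2, and fill the remaining rows with singletons. The number of columns is at least
\[
\frac{n}{32N}\cdot\frac{N^2}{300\ell}\ge\frac{cnr}{\log r}
\]
for an absolute $c>0$. Keep $k$ columns, including $n$ independent ones.

We arrange two further properties. First, we choose every $a$ with positive first coordinate, so that the first column of $G$ is positive for small $\delta$. Second, we make $\rank G=\min(n,d)$ by rotating each block slightly. Some choice of rotations achieves this rank, since the row spaces of the blocks can be sent to coordinate subspaces. The corresponding minor is analytic on a connected product of rotation groups, so it is also nonzero arbitrarily near the identity.

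\pfpart{Part 4:} Stable pairs give strict local minima.
Multiplying $U$, and hence $D$, by $\rho>0$ preserves (S1) and $Q$, and multiplies $\|VD+UH\|^2$ by $\rho^2$. By (S2) and compactness, after such a rescaling with large $\rho$ the form
\[
\widetilde Q(V,H)=\tfrac12Q(V,H)+\mu\|VD+UH\|^2
\]
is positive definite on all admissible directions. Set
\[
B=U^\top G,\qquad w=0,\qquad X=UB+G/(2\mu),\qquad y=0,
\]
and call this point $\theta_0$. The negative gradient of the loss there is $[G\ 0]$. The terms of $f$ involving $w$ are positive unless $w=0$, so it suffices to vary $U$ and $B$.

Perturb them to $U+V+W$ and $B+H$, where $V$ is admissible and $W$ vanishes on the support of $U$. With $\xi=(V,W,H)$ small, the change in $f$ is
\[
\sum_{i,j}\big(\|u_j\|_1|W_{ij}|-W_{ij}\,g_i^\top d_j\big)+\widetilde Q(V,H)+O\big(\|W\|\|\xi\|+\|\xi\|^3\big).
\]
By (S1), the first sum is at least a positive multiple of $\|W\|$. The first two terms therefore dominate the remainder, and $\theta_0$ is a strict local minimum. It is reduced because the supports are distinct. It is not global by Lemma \ref{lem:first}, because $k\ge n$ and some $\|g_i\|>1$.

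\pfpart{Part 5:} Nearby data give full-rank traps.
Fix a closed ball around $\theta_0$ on which $\theta_0$ is the only minimizer. As the data tend to those of Part 4, every minimizer over the ball tends to $\theta_0$. For data close enough, its value is below all values on the boundary and above the global minimum. It is therefore a trap. It is still reduced, with $\rank U=n$ and $\rank B=\min(n,d)$. This finishes the proof if $n\le d$.

Suppose that $n>d$. Stationarity in $w$ gives $w=\Psi(U)y$, where
\[
\Psi(U)=U^\top A^\top\big(AUU^\top A^\top+\tfrac1{2\nu}I\big)^{-1}.
\]
The range of $A^\top$ is the hyperplane orthogonal to $\kappa=(\bar\gamma^t,\dots,\bar\gamma,1)$. The column space of $G$ has dimension $d\le n-1$, and it is not this hyperplane, since the first column of $G$ is positive. Thus it does not contain the range of $A^\top$. At $\theta_0$ the matrix $U^\top$ is injective, so $[B\ \Psi(U)y_0]$ has rank $d+1$ for some $y_0$.

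Now take $X$ near its value in Part 4, and $y=\eta y'$ with $y'$ near $y_0$ and $\eta>0$ small. These data form an open set. At the resulting traps, $\rank[B\ w]=\rank[B\ \Psi(U)y']=d+1$ by continuity.
\end{proof}

\subsection{Repeated Atoms Must Be Merged}

The first statement of Theorem \ref{thm:upper} is restricted to reduced points. No number of atoms removes this restriction.

\begin{proposition}
If $d\ge2$ and $k\ge n\ge3$, there are data for which \eqref{eq:f} has a local minimum that is not global.
\end{proposition}

\begin{proof}
Parts 1.1 and 1.2 above do not use (P3), so they apply to a single path with two edges. Combine this block with $n-2$ singletons. Part 4 gives a strict local minimum $\theta_0$ with $n-1$ atoms and some $\|g_i\|>1$. Replace one singleton atom $(u_j,d_j)$ by $q=k-n+2$ copies of $(u_j,d_j)/\sqrt q$. This preserves $UD$, $f$ and (S1).

Near the new point, the strict inequalities in (S1) show that setting the entries of $U$ outside the supports to zero does not increase $f$. The copies then have the form $(\alpha_le_{i'},h_l)$ for a single sample $i'$. With $z=\sum_l\alpha_lh_l$, replace them by the one atom $(\|z\|^{1/2}e_{i'},\ z/\|z\|^{1/2})$. This preserves $UD$ and does not increase the regularizer. The result is near $\theta_0$, so its value is at least $f(\theta_0)$. The new point is thus a local minimum, and it is not global by Lemma \ref{lem:first}.
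\end{proof}

\section{Conclusion}

We studied how many atoms supervised sparse coding needs before local search cannot be trapped. With the $\ell_1$ norm squared per atom, the answer lies between constant multiples of $nr/\log r$ and $nr\log\log r/\log r$, for both the Bellman error and the return error. The upper bound replaces the rank and convexity hypotheses of \citet{le2017} by an explicit count, which is of lower order than the count of \citet{haeffele2015}. The lower bound shows that a count of nearly this size cannot be avoided.

The remaining factor of $\log\log r$ is open. Our bounds concern worst-case data and the geometry of the objective, and they do not give a running time for alternating minimization. They also do not cover the small dictionaries and the unsquared penalty used in the experiments with SCoPE. It would be useful to know which properties of trajectories allow a guarantee in that regime.

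\end{document}
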